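# Some lower bounds for choosing the finite difference step in Newton-GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The a priori conditions for descent and local convergence in finite difference Newton-GMRES involve the Lipschitz constant of the Jacobian. We determine how well such constants can be estimated from $N$ exact evaluations of a quadratic map of $\mathbb R^n$, by randomized adaptive algorithms with unlimited arithmetic. When the Jacobian at the current point is the identity, the step below which one GMRES iteration gives a descent direction for every right-hand side can be estimated within a factor of order $(n^2/N)^{1/2}$. The Lipschitz constant can be estimated within a factor of order $(n^2/N)^{3/8}$. For large $n$, both factors are optimal up to a power of $\log n$, throughout the range $7\le N\le n^2$.

**Key-words:** descent direction, finite differences, GMRES, lower bound, Newton, tensor norm.

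## 1 Introduction

To solve $F(u)=0$ with $F:\mathbb R^n\to\mathbb R^n$, the matrix-free Newton-GMRES algorithm replaces each product by the Jacobian $J$ with a difference quotient,
$$J(u)v\approx\frac{F(u+\sigma v)-F(u)}{\sigma}.$$
Brown [Bro87] and Brown and Saad [BS90] studied descent and local convergence for such methods. Choquet and Erhel [CE93] extended the analysis to restarts and inexact preconditioning. If $\gamma$ is the Lipschitz constant of $J$, their bound on the error of a product with a unit vector is $\sigma\gamma/2$, and their convergence radius is proportional to $1/\gamma$. In their Remark 4.2, they identify the bounding of $\gamma$ as the main obstacle to checking their descent criterion, and suggest a second difference as a rough estimate.

We ask how rough any estimate must be, and whether it helps to bypass $\gamma$ and estimate the descent threshold directly. We answer both questions for quadratic maps, the second for one GMRES iteration with $J=I$. Up to powers of $\log n$, the best factors attainable with $N$ exact evaluations are
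$$(n^2/N)^{1/2}\ \text{ for the descent threshold},\qquad (n^2/N)^{3/8}\ \text{ for }\gamma .$$
Thus $n$ evaluations, the price of a full Jacobian, still leave uncertainties of about $n^{1/2}$ and $n^{3/8}$.

The closest earlier results concern matrices. Andoni and Nguyen [AN13] and Li and Woodruff [LW16] showed that of order $n^2/\alpha^4$ non-adaptive linear measurements are sufficient and necessary to estimate the spectral norm within a factor $\alpha$. We borrow from them the Gaussian compression and the use of a rank-one term hidden in Gaussian noise; see [RM14] for the tensor version of this model.

For adaptive algorithms, Kacham and Woodruff [KW23] bound the number of rounds of measurements, by an argument that loses a factor at each round. Meyer, Swartworth and Woodruff [MSW25] obtain bounds exponential in the order of a tensor, under a conditioning assumption on the queries. The preprint [STP26] finds the number of adaptive contractions needed in spherical tensor PCA, for signal strengths between about $n^{1/4}$ and $\sqrt{n/\log n}$. Our bounds concern worst-case estimation, and each evaluation point may depend arbitrarily on all previous values.

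Section 2 defines the constants and Section 3 gives the estimators. Section 4 collects probabilistic bounds. In Section 5, we prove one indistinguishability theorem and deduce both lower bounds from it.

## 2 Quadratic problems

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for operator norms of linear and multilinear maps. The letters $c,C$ denote positive absolute constants. We consider the maps
$$F(u)=u+Q(u),\qquad Q(u)=\tfrac12F''(u,u),\tag{1}$$
where $F''$ is symmetric and bilinear. The condition $J(0)=I$ corresponds to perfect preconditioning.

**Definition 2.1** *For a map (1), let*
$$\gamma=\|F''\|=2\max_{|v|=1}|Q(v)|,\qquad \omega=\max_{|v|=1}\langle v,Q(v)\rangle .$$

These constants have the following meaning.

**Proposition 2.1**

*(i) At $u=0$, the largest error of a difference quotient along a unit vector is $\sigma\gamma/2$.*

*(ii) Apply one iteration of finite difference GMRES, with zero initial guess, to the Newton system of $F(u)=g$ at $u=0$. The result is a descent direction for $\frac12|F-g|^2$, for every $g\ne0$, if and only if $\sigma\omega<1$.*

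*(iii) Let $r_*$ be the supremum of the radii of the balls around $0$ on which the exact Newton step for $F(u)=0$ is defined and divides $|u|$ by at least four. Then $1/(3\gamma)\le r_*\le1/\gamma$.*

**Proof.** The quotient along $v$ is $q=v+\sigma Q(v)$, which gives (i).

For $v=g/|g|$, GMRES returns $|g|\langle v,q\rangle v/|q|^2$, or $0$ if $q=0$. The gradient of the merit function is $-g$. Descent therefore means $1+\sigma\langle v,Q(v)\rangle>0$, and (ii) follows because $\langle v,Q(v)\rangle$ is odd.

The Newton iterate satisfies $J(u)u_+=Q(u)$, with $\|J(u)-I\|\le\gamma|u|$. Hence $|u_+|\le|u|/4$ when $\gamma|u|\le1/3$. Conversely, take $|u|=r$ with $|Q(u)|=\gamma r^2/2$. Then $|u_+|\le r/4$ implies $\gamma r^2/2\le(1+\gamma r)r/4$, that is $\gamma r\le1$. □

**Definition 2.2** *An algorithm estimates $\gamma$ within a factor $\alpha$ if, for every map (1), its output lies in $[\gamma,\alpha\gamma]$ with probability at least $2/3$. We denote by $\alpha_\gamma(n,N)$ the infimum of these factors over all measurable randomized algorithms that use at most $N$ exact evaluations of $F$, chosen adaptively. We define $\alpha_\omega(n,N)$ in the same way.*

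## 3 Estimates by second differences

For a quadratic map,
$$F''(p,p')=F(p+p')-F(p)-F(p')+F(0).\tag{2}$$
Define
$$\Phi_3(p_1,p_2,p_3)=\tfrac16\sum_{\rm cyclic}\langle p_1,F''(p_2,p_3)\rangle,\qquad \Phi_4(p_1,\dots,p_4)=\langle F''(p_1,p_2),F''(p_3,p_4)\rangle .$$
Clearly $\|\Phi_4\|=\gamma^2$. By Banach's theorem, a symmetric form on a Euclidean space attains its norm on the diagonal, so $\|\Phi_3\|=\omega$.

**Algorithm (compressed differences)**

given $r\in\{3,4\}$ and $1\le k\le n$,

(s1). draw independent standard Gaussian $n\times k$ matrices $G_1,\dots,G_r$;

(s2). compute by (2) the coefficients of $\tilde\Phi(x_1,\dots,x_r)=\Phi_r(G_1x_1,\dots,G_rx_r)$;

(s3). return $\|\tilde\Phi\|$.

Step (s2) uses $3k^2+3k+1$ evaluations if $r=3$, and $2k^2+4k+1$ if $r=4$. Both numbers are at most $7k^2$.

**Lemma 3.1** *With probability at least $0.9$,*
$$c\,k^{r/2}\|\Phi_r\|\le\|\tilde\Phi\|\le C\,k^{1/2}n^{(r-1)/2}\|\Phi_r\| .$$

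**Proof.** Insert the matrices one at a time. Before inserting $G_i$, fix the other arguments at a maximizer of the current form. This shows that the norm is multiplied by at least $|G_i^Tv|$, for a unit vector $v$ independent of $G_i$. This factor exceeds $c\sqrt k$ with probability at least $0.99$.

For the upper bound, $\|G_i\|\le C\sqrt n$ for all $i<r$ with probability at least $0.99$. Given these matrices, each value of $\tilde\Phi$ at unit vectors is a centered Gaussian variable with standard deviation at most $Cn^{(r-1)/2}\|\Phi_r\|$. The norm is at most twice the maximum over a product of $1/8$-nets, which has at most $17^{rk}$ points. A union bound concludes. □

Taking $k=\lfloor\sqrt{N/7}\rfloor$, rescaling, and extracting a square root when $r=4$, we obtain the upper bounds.

**Proposition 3.1** *For $7\le N\le n^2$,*
$$\alpha_\omega(n,N)\le C(n^2/N)^{1/2},\qquad \alpha_\gamma(n,N)\le C(n^2/N)^{3/8}.$$

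**Remark 3.1**

*(i) These estimators are non-adaptive. Step (s3) can be done within a factor two by searching the nets, at a cost exponential in $k$.*

*(ii) A fixed multiple of the largest of $N$ second differences, along preassigned unit vectors, cannot achieve a factor below $cn/\log(2N)$. Compare $Q(u)=|u|^2e_1$ with $Q(u)=\langle a,u\rangle^2e_1$ for a random unit vector $a$. Seven evaluations used as above already give a factor of order $n^{3/4}$.*

## 4 Bounds for bilinear maps

From now on, $n$ is large and $\ell=\log n$. We use three standard facts.

**(F1)** If $g$ is centered Gaussian with covariance at most $I$, and $M$ is a matrix, then $|Mg|\le|M|+\sqrt{2\tau}\|M\|$ with probability at least $1-e^{-\tau}$.

**(F2)** For $d_1\times d_2$ matrices $M_j$ with $\sum M_jM_j^T\preceq I$ and $\sum M_j^TM_j\preceq I$, and a standard Gaussian vector $g$, we have $E\|\sum g_jM_j\|\le\sqrt{2\log(d_1+d_2)}$ [Tro15, Theorem 4.1.1].

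**(F3)** Suppose that $\Pr(|\langle z,a\rangle|>\lambda|z|)\le2e^{-\lambda^2/2}$ for all $z$ and all $\lambda>0$. Let $\nu$ be a seminorm with $\nu(\cdot)\le\beta|\cdot|$, and let $g$ be standard Gaussian. Then $\nu(a)\le C(E\nu(g)+\beta\sqrt\tau)$ with probability at least $1-Ce^{-\tau}$. This is Talagrand's comparison theorem in tail form [Tal14, Theorems 2.2.27 and 2.4.1].

Let $\Phi:\mathbb R^d\otimes\mathbb R^{d'}\to\mathbb R^{d''}$ be linear, with $|\Phi x|\le|x|$ and $d,d',d''\le n^3$. The two partial traces $R,R'$ of $\Phi^T\Phi$ satisfy
$$a^TRa=|\Phi(a\otimes\cdot)|^2,\qquad b^TR'b=|\Phi(\cdot\otimes b)|^2 .$$
For $h\ge1$, put
$$\nu_h(a)=\|\Phi(a\otimes\cdot)\,(hI+R')^{-1/2}\| .$$

**Lemma 4.1** *Suppose that $Ee^{\langle z,a\rangle}\le e^{h+v|z|^2}$ for all $z$, and let $S\succeq0$. Then $E\,a^TSa\le16vh\operatorname{tr}S$. Moreover, with probability at least $1-Ce^{-\tau}$,*
$$a^TSa\le8v(h+\tau)\operatorname{tr}S,\qquad \nu_h(a)^2\le Cv(\ell+\tau/h).$$

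**Proof.** Normalize $\operatorname{tr}S=1$. With an independent standard Gaussian vector $g$,
$$Ee^{a^TSa/(8v)}=Ee^{\langle a,S^{1/2}g\rangle/\sqrt{4v}}\le e^hEe^{g^TSg/4}\le\sqrt2\,e^h .$$
The inequalities of Jensen and Markov give the claims on $S$.

Next, $\nu_h(\cdot)\le|\cdot|/\sqrt h$. The matrices $M_j=\Phi(e_j\otimes\cdot)(hI+R')^{-1/2}$ satisfy (F2), so $E\nu_h(g)\le C\sqrt\ell$. Multiply $a/\sqrt{2v}$ by an independent variable equal to $\pm1$ with probability $e^{-h}/2$ each, and to $0$ otherwise. The product satisfies the assumption of (F3). Apply (F3) with $h+\tau$ in place of $\tau$, and divide the failure probability by $e^{-h}$. □

**Lemma 4.2** *Let $a$ be fixed, and let $b$ be Gaussian with mean $b_0$ and covariance at most $I$. With probability at least $1-e^{-\tau}$,*
$$|\Phi(a\otimes b)|^2\le C\Big[a^TRa+\nu_h(a)^2\big(b^TR'b+h(\tau+|b_0|^2)\big)\Big].$$

**Proof.** Let $\Pi$ project on the eigenvectors of $R'$ with eigenvalue larger than $h$. Then $|\Phi(a\otimes\Pi b)|^2\le2\nu_h(a)^2\,b^TR'b$. The matrix $\Phi(a\otimes\cdot)(I-\Pi)$ has squared Frobenius norm at most $a^TRa$, and squared operator norm at most $2h\nu_h(a)^2$. Apply (F1) to it and to $b-b_0$. □

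## 5 Lower bounds for adaptive algorithms

**Proposition 5.1** *There is a constant $C$ such that, for all large $n$ and all $1\le N\le n^2$,*
$$\alpha_\omega(n,N)\ge\frac{(n^2/N)^{1/2}}{(\log n)^C},\qquad \alpha_\gamma(n,N)\ge\frac{(n^2/N)^{3/8}}{(\log n)^C}.$$

We derive this in subsection 5.5 from a theorem on noisy measurements of a rank-one tensor.

Let $d=\lfloor n/3\rfloor$, and let $\theta=(w,a,b)$ consist of three independent standard Gaussian vectors of $\mathbb R^d$. We observe
$$y_t=z_t+\kappa\Psi_t(w\otimes a\otimes b),\qquad t=1,\dots,N .\tag{3}$$
The $z_t$ are independent standard Gaussian vectors of $\mathbb R^n$, independent of $\theta$. The linear map $\Psi_t$ is a function of $y_1,\dots,y_{t-1}$. Put $A_t=\sum_{i\le t}\Psi_i^T\Psi_i$, and let $\Theta_t$ be its partial trace over the first factor.

**Theorem 5.1** *Let $k$ be an integer with $\ell^2\le k\le d$ and $N\le k^2$. Suppose that there are orthogonal projections $P_t$ on $\mathbb R^d\otimes\mathbb R^d$ and matrices $U_t,U_t'\succeq0$, all functions of $y_1,\dots,y_{t-1}$, such that always*

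*(A1) $A_t\preceq I\otimes P_t$, $\ \operatorname{rank}P_t\le k^2$, $\ \operatorname{tr}U_t\le2k^2$, $\ \operatorname{tr}U_t'\le2k^2$.*

*Suppose also that one of the following holds for all $t$ and all observations.*

*(A2) $A_t=I\otimes P_t$. In this case put $m=d$.*

*(A3) $\operatorname{tr}A_t\le4k^3$, $\ \Theta_t\preceq U_t\otimes I$, $\ \Theta_t\preceq I\otimes U_t'$. In this case put $m=k$.*

*Let $K=\sqrt{m/k}$ and $\kappa^2=\ell^{-C_0}/(Kk^2)$, where $C_0$ is a large absolute constant. Then the total variation distance between the laws of $(y_t)$ and $(z_t)$ is at most $C\ell^{-1/2}$.*

The difficulty is that an adaptive algorithm might find a direction correlated with $a$ or $b$, and then concentrate its measurements there. We exclude this by bounding high moments of the likelihood ratio when a small part of $\theta$ is revealed. The gradual revelation is in the spirit of stochastic localization [Eld13]. The use of Gaussian smoothing to control all directions at once comes from the PAC-Bayesian method; see [Zhi24].

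### 5.1 Likelihood ratios

Fix $t$ and drop it from the notation. Let $\Psi$ be the maps $\Psi_1,\dots,\Psi_t$ stacked together. Put
$$\xi=(a,b),\qquad x=a\otimes b,\qquad s(\theta)=\kappa\Psi(w\otimes x).$$
By (A1), $\Psi=\Psi(I\otimes P)$ and $\Theta=P\Theta P$. With $R,R'$ the partial traces of $P$, define
$$D(a,b)=a^T(R+U)a+b^T(R'+U')b .$$
This quadratic form has trace at most $6k^2$. We shall restrict $\theta$ to
$$\mathcal G_t=\big\{D(\xi)\le\ell^{C_1}k^2,\quad|Px|^2\le\ell^{C_1}k^2,\quad|s|^2\le Kk/4\big\}.$$
The absolute constant $C_1$ is fixed in subsection 5.4, and $C_0$ is then taken large enough. We write $X\lesssim Y$ for $X\le\ell^CY$, where the exponent may depend on $C_1$ but never on $C_0$.

**Lemma 5.1** *Fix the observations. Let $g,g'$ be independent centered Gaussian vectors with covariances at most $I$. Except with probability $Ce^{-k\ell^2}$,*
$$|P(g\otimes g')|^2\lesssim k^2+D(g,g'),\qquad |\Theta^{1/2}(g\otimes g')|^2\lesssim m\big(k^2+D(g,g')\big).$$

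**Proof.** The first bound follows from Lemmas 4.1 and 4.2, with $h=k$ and $\tau=k\ell^2$. Under (A2), it implies the second because $\Theta=dP$.

Under (A3), the matrix $\Theta^{1/2}(g\otimes\cdot)$ has squared operator norm at most $g^TUg$. Its squared Frobenius norm is $g^TSg$, where $S$ is a partial trace of $\Theta$, with $\operatorname{tr}S\le4k^3$ and $\|S\|\le\operatorname{tr}U'\le2k^2$. Apply (F1) to $g'$ and then to $g$. □

Let $\mathbf E_0$ denote expectation over observations that are pure noise. Let $E$ denote expectation over the Gaussian vector $\theta$ and auxiliary variables, with the observations fixed. Define
$$\hat L(\theta)=e^{\langle s(\theta),y\rangle-|s(\theta)|^2/2},\qquad L=\hat L\,1_{\mathcal G_t}.$$
The likelihood ratio of (3) with respect to pure noise is $E\hat L$. For fixed $\theta_1,\dots,\theta_p$,
$$\mathbf E_0\Big[\prod_i\hat L(\theta_i)\,\exp\Big(-\sum_{i<i'}\langle s(\theta_i),s(\theta_{i'})\rangle\Big)\Big]=1.\tag{4}$$
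Indeed, the integrand is $e^{\langle\bar s,y\rangle-|\bar s|^2/2}$ with $\bar s=\sum s(\theta_i)$, and we integrate $y_t,\dots,y_1$ in turn. This remains valid for adaptive measurements.

Realize $w,a,b$ as the values at time one of independent Brownian motions. For $0\le\rho\le1$, let $B_\rho=(B^w,B^a,B^b)$ be their values at times $\rho/K,\rho,\rho$. Put
$$\Lambda_\rho=E[L\mid B_\rho].$$
Nelson's hypercontractive inequality [Nel73] states that, for $p\ge p'>1$,
$$\|\Lambda_\rho\|_{L^p}\le\|\Lambda_{\rho'}\|_{L^{p'}}\quad\text{if }(p-1)\rho\le(p'-1)\rho' .\tag{5}$$
For $z=(z_w,z_\xi)$, write $|z|_K^2=K|z_w|^2+|z_\xi|^2$.

**Lemma 5.2** *For $\rho<\rho'$, $p>1$ and $B=B_\rho$,*
$$E[Le^{\langle z,\theta-B\rangle}\mid B]\le E[\Lambda_{\rho'}^p\mid B]^{1/p}\exp\Big[\frac12\Big(1+\frac1{(p-1)(\rho'-\rho)}\Big)|z|_K^2\Big].$$

**Proof.** Let $V\preceq I$ be the diagonal covariance of $\theta-B$, and let $g=B_{\rho'}-B$. Completing the square, the left side equals $e^{z^TVz/2}E_g\Lambda_{\rho'}(B+Vz+g)$. The density of $g+Vz$ with respect to $g$ has $L^{p/(p-1)}$ norm
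$$\exp\frac{|Vz|_K^2}{2(p-1)(\rho'-\rho)} .$$
Hölder's inequality concludes. □

For $j=1,\dots,j_*=\lfloor\log_2k\rfloor$, put
$$p_j=2^j,\qquad \rho_j=\frac{(1+1/\ell)^{1-j}}{p_j-1},$$
so that $1/5\le(p_j-1)\rho_j\le1$. Take $\theta_1,\dots,\theta_{p_j}$ to be conditionally independent copies of $\theta$ given $B_{\rho_j}$. Let $W_j$ be the $E$-expectation of the integrand of (4), with $L$ in place of $\hat L$. Then $\mathbf E_0W_j\le1$. We also have
$$\mathbf E_0EL^2\le e^{Kk/4},\qquad \mathbf E_0E\Lambda_1^2\le2e^{k/4}.\tag{6}$$

The first bound is (4) with $\theta_1=\theta_2$. Under (A3), $K=1$ and $\Lambda_1=L$, so the second follows.

Under (A2), two copies sharing $B_1$ have the same $\xi$, and their components $w,w'$ have correlation $1/K$. Moreover $\langle s(\theta_1),s(\theta_2)\rangle=\kappa^2|Px|^2\langle w,w'\rangle$. With $\beta=\ell^{C_1-C_0}/K$, identity (4) gives
$$\mathbf E_0E\Lambda_1^2\le1+Ee^{\beta\langle w,w'\rangle}=1+\big((1-\beta/K)^2-\beta^2\big)^{-d/2}\le1+e^{Cd\beta/K}.$$
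Since $d=K^2k$, this proves (6).

We call the observations *regular* if
$$\max_jW_j\le e^{k/2},\qquad E\Lambda_1^2\le e^k,\qquad EL^2\le e^{Kk},\qquad\Lambda_0\ge n^{-5}.$$
Under pure noise, the first three conditions fail with probability at most $(j_*+3)e^{-k/2}$. Since $\mathbf E_0\Lambda_0^2\le2e^{k/4}$ and $k\ge\ell^2$, the Cauchy-Schwarz inequality gives
$$\mathbf E_0[\Lambda_0\,1_{\rm not\ regular}]\le2n^{-5}.\tag{7}$$

### 5.2 The mean of the signal

Let $\mu_B$ be the probability with density $L/\Lambda_\rho$ with respect to the Gaussian law of $\theta$ given $B=B_\rho$.

**Lemma 5.3** *Fix regular observations, $0\le\rho\le1/2$, and $h$ with $\max(1,\rho k)\le h\le k$. There is a set $\mathcal N$ of values of $B$, of probability at most $e^{-4k\ell}$, with the following property. If $B\notin\mathcal N$, if $\Lambda_\rho\ge n^{-5}$, and if*
$$E_{\mu_B}e^{\langle z,\theta-B\rangle}\le e^{h+3\ell|z|_K^2}\quad\text{for all }z,\tag{8}$$
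*then $|E_{\mu_B}s|^2\lesssim\ell^{-C_0}h^2/k$.*

**Proof.** Write $(B^a,B^b)=(a^+,b^+)+(a^-,b^-)$, where the first term is the component on the eigenvectors of $D$ with eigenvalue larger than $k$. There are at most $6k$ of them.

By (F1), Lemma 5.1, and Lemma 4.1 applied to $\Psi$ with parameter $k$, the following bounds hold except with probability $Ce^{-k\ell^2}$:
$$|(a^+,b^+)|^2\lesssim\rho k,\qquad D(a^-,b^-)\lesssim\rho k^2,\tag{9}$$
$$|P(a^-\otimes b^-)|^2\lesssim\rho^2k^2,\qquad|\Theta^{1/2}(a^-\otimes b^-)|^2\lesssim\rho^2mk^2,\tag{10}$$
$$|\Psi(B^w\otimes x')|^2\lesssim(\rho/K)\,x'^T(kI+\Theta)x'\quad\text{for all }x'.\tag{11}$$
Apply Lemma 5.1 also to $(a^-/\sqrt\rho,b)$ and $(a,b^-/\sqrt\rho)$. Outside an event $\mathcal E$ of probability at most $Ce^{-k\ell^2}$,
$$|P(a^-\otimes b)|^2+|P(a\otimes b^-)|^2\lesssim\rho(k^2+D(\xi))+D(a^-,b^-).\tag{12}$$
All these bounds are trivial when $\rho=0$.

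Let $\mathcal N$ be the set where one of (9)–(11) fails, or one of
$$\Pr(\mathcal E\mid B)\le e^{-k\ell^2/2},\qquad E[\Lambda_1^2\mid B]\le e^{6k\ell},\qquad E[L^2\mid B]\le e^{6Kk\ell}$$
fails. Markov's inequality and regularity give the required probability.

Fix $B$ as in the statement, and write $\mu=\mu_B$. The law of $\xi$ under $\mu$ has density $E[\Lambda_1\mid\xi,B]/\Lambda_\rho$ with respect to its conditional Gaussian law. This density has $L^2$ norm at most $e^{4k\ell}$. Hence an event concerning $\xi$, of conditional Gaussian probability at most $e^{-k\ell^2/2}$, has $\mu$-probability at most $n^{-10}$.

**Step 1: the second moment of $Px$.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $E_\mu[Px(Px)^T]$. We claim that
$$\lambda_1+\dots+\lambda_k\lesssim hk.\tag{13}$$
Let $P'\preceq P$ be a projection of rank at most $k$. Put $\tilde a=a-a^-$ and $\tilde b=b-b^-$, so that
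$$x=\tilde a\otimes\tilde b+a^-\otimes b+a\otimes b^--a^-\otimes b^- .$$
Since $\mu$ is carried by $\mathcal G_t$, bounds (9), (10) and (12) show that, outside $\mathcal E$, the last three terms have $P$-projections of squared norm $\lesssim\rho k^2\le hk$.

By (8) and (9), the vectors $\tilde a,\tilde b$ satisfy under $\mu$ the assumption of Lemma 4.1, with $v=4\ell$ and $\tilde h=h+|(a^+,b^+)|^2\lesssim h$. Apply that lemma to $\Phi=P'$ with $\tau=11\ell$. The quadratic forms of the two partial traces of $P'$, evaluated at $\tilde a$ and $\tilde b$, are $\lesssim hk$, and $\nu_{\tilde h}(\tilde a)\lesssim1$.

Now apply Lemma 4.2 under the conditional Gaussian law, with $\tau=k\ell^2$ and $b_0=b^+$, and transfer its conclusion to $\mu$. This gives $|P'(\tilde a\otimes\tilde b)|^2\lesssim hk$.

The exceptional events have total $\mu$-probability at most $Cn^{-10}$, and on them $|Px|^2\le\ell^{C_1}k^2$. Thus $E_\mu|P'x|^2\lesssim hk$, which is (13).

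**Step 2: the contribution of $\eta=w-B^w$.** By (8) and Lemma 4.1, $\|E_\mu\eta\eta^T\|\lesssim Kh$. Put $\bar\eta=E_\mu[\eta\mid\xi]$.

Under the conditional Gaussian law, $e^{\langle\bar\eta,\eta\rangle-|\bar\eta|^2/2}$ has mean at most one. The entropy inequality and Jensen's inequality give
$$\tfrac12E_\mu|\bar\eta|^2\le E_\mu\log\frac L{\Lambda_\rho}\le\log\frac{E[L^2\mid B]}{\Lambda_\rho^2}\lesssim Kk .$$
Split $Px$ into its component on the first $k$ eigenvectors and the remainder. In the second part, replace $\eta$ by $\bar\eta$. By the Cauchy-Schwarz inequality and (13),
$$|E_\mu[\eta\otimes Px]|^2\le\|E_\mu\eta\eta^T\|\sum_{i\le k}\lambda_i+\lambda_{k+1}E_\mu|\bar\eta|^2\lesssim Kkh^2.\tag{14}$$

**Step 3: the contribution of $B^w$.** Put $\bar x=E_\mu Px$. By (13), $|\bar x|^2\lesssim hk$. We claim that $\bar x^T\Theta\bar x\lesssim mkh$.

Under (A2), this is immediate. Under (A3), write
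$$E_\mu x=E_\mu[\tilde a\otimes b]+a^-\otimes E_\mu\tilde b+a^-\otimes b^- .$$
By (A3), (9) and (10), the quadratic form of $\Theta$ on these three terms is bounded respectively by
$$\|E_\mu\tilde a\tilde a^T\|\,E_\mu b^TU'b\lesssim hk^2,\qquad (a^-)^TUa^-\,|E_\mu\tilde b|^2\lesssim h^2k,\qquad \ell^C\rho^2k^3\lesssim h^2k .$$
The claim follows since $h\le k=m$. In both cases, (11) gives
$$|\Psi(B^w\otimes\bar x)|^2\lesssim(\rho/K)\,mkh\le Kkh^2.\tag{15}$$

Together, (14) and (15) yield $|E_\mu s|^2\lesssim\kappa^2Kkh^2=\ell^{-C_0}h^2/k$. □

### 5.3 High moments

**Lemma 5.4** *For regular observations, $E\Lambda_{\rho_j}^{p_j}\le e^k$ for $j=1,\dots,j_*$.*

**Proof.** We use induction on $j$. The case $j=1$ is part of regularity.

For $j\ge2$, put $p=p_j$, $\rho=\rho_j$, $B=B_\rho$ and $h=2k/p$. Also put $\rho'=(1+1/\ell)\rho$ and $p'=p+(p-1)/\ell$. The induction hypothesis and (5) give
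$$\|\Lambda_{\rho'}\|_{L^p}\le e^h,\qquad\|\Lambda_\rho\|_{L^{p'}}\le e^h .$$
Each of the following sets contributes at most one to $E\Lambda_\rho^p$:

- the set where $\Lambda_\rho<1$;
- the set where $\Lambda_\rho^p<e^{-ph}E[\Lambda_{\rho'}^p\mid B]$;
- the set $\mathcal N$ of Lemma 5.3, by Hölder's inequality, since $ph=2k$ and $1-p/p'\ge1/(2\ell)$.

Outside these sets, Lemma 5.2 gives (8), because $(p-1)(\rho'-\rho)\ge1/(5\ell)$. For $C_0$ large, Lemma 5.3 then gives $|E_{\mu_B}s|^2\le h^2/(8k)$.

By Jensen's inequality for $p$ independent samples of $\mu_B$, the conditional expectation of the integrand of $W_j$ is at least
$$\Lambda_\rho^p\exp\Big(-\binom p2|E_{\mu_B}s|^2\Big)\ge\Lambda_\rho^p\,e^{-k/4}.$$
Therefore $E\Lambda_\rho^p\le3+e^{k/4}W_j\le e^k$. □

Let $\mu_0$ have density $L/\Lambda_0$. Apply Lemma 5.2 with $\rho=0$, $\rho'=\rho_{j_*}$ and $p=p_{j_*}>k/2$. For regular observations, we get
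$$E_{\mu_0}e^{\langle z,\theta\rangle}\le e^{6\ell+3|z|_K^2}\quad\text{for all }z.\tag{16}$$
The constants in (16) depend neither on $C_0$ nor on $C_1$.

### 5.4 Proof of Theorem 5.1

We first show that the restriction to $\mathcal G_N$ is harmless. The set $\mathcal G_t$ is determined by $y_1,\dots,y_{t-1}$. Suppose that these observations are regular, and let $\mu_0$ be the associated probability. For $t=1$, take $\mathcal G_0$ to be the whole space and $\mu_0$ Gaussian.

By (16) and Lemma 4.1, the form $D$ at time $t$ satisfies $D(\xi)\lesssim k^2$, except with $\mu_0$-probability $n^{-10}$. The density of $\xi$ under $\mu_0$ has $L^2$ norm at most $n^5e^{k/2}$. Lemma 5.1 therefore transfers to $\mu_0$ and gives
$$|P_tx|^2\lesssim k^2,\qquad x^T\Theta_tx\lesssim mk^2 .$$
The exponents of $\ell$ in these three bounds are absolute. We fix $C_1$ larger than all of them.

Next, apply (F1) to $w$ with $\tau=Kk\ell^2$. Transfer the result using $\|L/\Lambda_0\|_{L^2}\le n^5e^{Kk/2}$. Since $Kk\le m$, the signal at time $t$ satisfies
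$$|s|^2\lesssim\kappa^2\big(x^T\Theta_tx+Kk|P_tx|^2\big)\lesssim\kappa^2mk^2=\ell^{-C_0}Kk .$$
For $C_0$ large, it follows that $\mu_0(\mathcal G_t^c)\le n^{-5}$.

Under (3), the event $\theta\in\mathcal G_{t-1}\setminus\mathcal G_t$ has probability $\mathbf E_0[\Lambda_0\,\mu_0(\mathcal G_t^c)]$, with $\Lambda_0$ taken at time $t-1$. By (7), this is at most $3n^{-5}$. Summing over $t$, we find that $\theta\in\mathcal G_N$ with probability at least $1-3n^{-3}$.

Now take $t=N$ and put $Z=\Lambda_01_{\rm regular}$. Then $\mathbf E_0Z\ge1-4n^{-3}$. By (16) and Lemma 5.3 with $\rho=0$ and $h=6\ell$, regular observations satisfy $|E_{\mu_0}s|^2\le1/\ell$. Jensen's inequality and (4), for two independent copies of $\theta$, give $\mathbf E_0Z^2\le e^{1/\ell}$.

Since $E\hat L\ge Z$, the total variation distance is
$$\mathbf E_0(1-E\hat L)_+\le\big(\mathbf E_0(1-Z)^2\big)^{1/2}\le\big(e^{1/\ell}-1+8n^{-3}\big)^{1/2}\le C\ell^{-1/2}.\qquad\square$$

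### 5.5 Proof of Proposition 5.1

Take $k=\lceil\max(\sqrt N,\ell^2)\rceil$. If $k>d$, then $n^2/N$ is bounded and there is nothing to prove. We may fix the random seed of the algorithm when bounding total variation.

Split the first $3d$ coordinates of $u$ into blocks $u^1,u^2,u^3$. For three $d\times d\times d$ tensors $T_1,T_2,T_3$, let
$$Q(u)=\big(T_1(\cdot,u^2,u^3),\ T_2(u^1,\cdot,u^3),\ T_3(u^1,u^2,\cdot)\big),$$
completed by zeros. We compare centered Gaussian tensors $T_i$ with the same tensors after $X=\kappa\,w\otimes a\otimes b$ has been added to $T_1$.

Each evaluation reveals at most $n$ linear functionals of $(T_1,T_2,T_3)$. Orthonormalize them as they arrive, for the inner product given by the covariance of the centered tensors. Given $\theta$ and the past, the new values are independent Gaussian variables of variance one, with means linear in $X$. After padding with zero rows, the evaluations are thus recovered from observations of the form (3).

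**The constant $\gamma$.** Let $T_1$ be standard Gaussian and $T_2=T_3=0$. Then $\gamma=\|T_1\|$. Let $P_t$ project on the span of the tensors $u^2\otimes u^3$ used so far. Then $A_t=I\otimes P_t$, so (A1) and (A2) hold with $U_t=U_t'=0$.

**The constant $\omega$.** Take six independent standard Gaussian tensors $Y_i,Y_i'$, and put
$$T_i=Y_i+n^6(Y_i'-Y_{i+1}'),\qquad i\bmod3 .$$
The large terms cancel in $\langle u,Q(u)\rangle$, and $\omega=\|T_1+T_2+T_3\|/\sqrt{27}$. They conceal every functional of the sum that has not been measured in all three tensors, as we now make precise.

After $t$ evaluations, the known functionals are the triples $(\varphi_1,\varphi_2,\varphi_3)$ with $\varphi_i$ in the range of $\Pi_i$. Here $\Pi_i$ is the identity on factor $i$, tensored with a projection $P^{(i)}$ of rank at most $k^2$ on the other two factors. The variance of such a functional is
$$\sum_i|\varphi_i|^2+n^{12}\sum_i|\varphi_i-\varphi_{i+1}|^2 .$$
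Let $\varphi^j$ be the orthonormalized functionals, of which there are at most $n^3$. This formula gives
$$\sum_j\varphi_i^j(\varphi_i^j)^T\preceq\Pi_i,\qquad|\varphi_i^j-\varphi_1^j|\le n^{-6}.\tag{17}$$
Since $A_t=\sum_j\varphi_1^j(\varphi_1^j)^T$, we obtain $A_t\preceq\Pi_1$ and $A_t\preceq\Pi_i+2n^{-3}I$ for $i=2,3$.

Take $P_t=P^{(1)}$. Let $U_t$ and $U_t'$ be the partial traces of $P^{(3)}$ and $P^{(2)}$ over the first factor, each increased by $2dn^{-3}I$. This proves (A1) and the two bounds on $\Theta_t$ in (A3).

It remains to bound $\operatorname{tr}A_t$. The argument parallels the fact that a graph with $k^2$ edges has $O(k^3)$ triangles. Let $R_2,R_3$ be the partial traces of $P^{(2)},P^{(3)}$ that act on the first factor. Let $V$ project that factor on the eigenvectors of $R_3$ with eigenvalue at most $k$. There are at most $k$ other eigenvectors, so
$$\operatorname{tr}\big(A_t(I-V)\big)\le\operatorname{tr}\big(\Pi_1(I-V)\big)\le k^3,\qquad|\Pi_2V\Pi_3|^2=\operatorname{tr}(R_2VR_3V)\le k^3 .$$
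By (17) and the Cauchy-Schwarz inequality,
$$\operatorname{tr}(A_tV)\le1+\sum_j\langle\varphi_2^j,\Pi_2V\Pi_3\varphi_3^j\rangle\le1+(1+\operatorname{tr}A_t)^{1/2}k^{3/2}.$$
Adding the two traces gives $\operatorname{tr}A_t\le3k^3+3\le4k^3$. Hence (A3) holds.

**Separation of the two laws.** By the net argument of Lemma 3.1, a standard Gaussian tensor has norm at most $C\sqrt n$ with probability tending to one. Likewise, $\|X\|\ge c\kappa n^{3/2}$ with probability tending to one.

In both constructions, the constant to be estimated is therefore at most $C\sqrt n$ without $X$, and at least $c\kappa n^{3/2}-C\sqrt n$ with $X$. If $C(\alpha+1)<c\kappa n$, an estimate within a factor $\alpha$ separates the two laws with advantage $1/3-o(1)$. This contradicts Theorem 5.1. Since $\alpha\ge1$, we conclude that
$$\alpha\ge c\kappa n=c\,\ell^{-C_0/2}K^{-1/2}\,\frac nk .$$
We have $K=1$ for $\omega$ and $K=\sqrt{d/k}$ for $\gamma$. As $k\le2\ell^2\sqrt N$, both bounds follow. □

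## 6 Conclusion

For quadratic maps with $J(0)=I$, we have found the optimal accuracy, up to a power of $\log n$, with which $N$ evaluations determine the Lipschitz constant and the descent threshold of one GMRES iteration. An estimate within a factor $\alpha$ needs about $n^2/\alpha^{8/3}$ evaluations for the first, and about $n^2/\alpha^2$ for the second. Adaptivity gains at most logarithmic factors.

By Proposition 2.1, the result for $\gamma$ also applies to the true radius on which Newton's method divides the error by four. No sharper sufficient condition than that of [CE93] can therefore make this radius cheaper to estimate.

The lower bounds concern guarantees valid for all right-hand sides or all starting points. They do not prevent a direct test of one computed direction. The exact power of $\log n$, the descent threshold for several GMRES iterations, and the best factors attainable in polynomial time are not determined here.
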